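# Scaling of Fully Symmetric PCA Learning Rules with the Size of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Möller (2020a) derived learning rules for principal component analysis in which no unit is distinguished by a position or a weight factor. We ask how many samples a *large* network needs if its units have no lasting identity. We study Gaussian data in dimension $n$ with one eigenvalue raised by $\gamma$. Distinguishable units find the principal eigenvector from about $n/\gamma^2$ samples.

For a complete network of $n$ orthonormal units, updated from batches of size $b\le n^{1-\varepsilon}/\gamma^2$, we show that the answer is $n^3/(b\gamma^4)$, up to arbitrarily small powers of $n$. The cost of online learning thus rises from linear to cubic in $n$, even for a constant eigenvalue gap. The lower bound holds for every fully symmetric rule, with no assumption on its form, smoothness, or step size. Möller's rule N2S attains it for all these batch sizes. Once $b\gg n/\gamma^2$, a single batch suffices, so the cost drops abruptly by a factor of about $n$. For at most $n/2$ units the loss can be avoided: we give a fully symmetric rule, based on random replacement of units, which needs only about $n/\gamma^2$ samples.

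## 1 Introduction

One Hebbian unit learns the principal eigenvector of its input (Oja, 1982), but the direct extension to several identical units only finds the principal subspace (Oja, 1989). The classical remedies give each unit an identity, either a place in a chain (Sanger, 1989) or its own weight factor (Xu, 1993). Möller (2020a) found rules which do without one. From the objective function $\frac14\sum_j(w_j^TCw_j)^2$ he obtained the rule N2S,

$$\dot W=CWD-WDW^TCW,\qquad D=\operatorname{dg}\{W^TCW\}.$$

He observed slow convergence for nearby eigenvalues and later proposed a faster variant (Möller, 2020b). For square orthogonal $W$, N2S is the flow of Wegner (1994), whose convergence from almost every start is treated by Li and Feng (2026). These convergence statements concern the averaged rule, which has access to $C$.

Here we ask how learning *from samples* scales with the size of such a network. Two things need to be decided: whether the missing identities become expensive as units are added, and whether a better objective function could remove the expense. We therefore study the whole class of fully symmetric rules. Within a batch, a rule may label its units and compute anything. The batch size is thus the time for which an identity may last.

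With lasting identities, about $n/\gamma^2$ samples are necessary (Birnbaum et al., 2013) and, up to logarithms, sufficient (Allen-Zhu and Li, 2017; Dey, 2026). The closest precedent for a cubic law is due to Ben Arous et al. (2021): online gradient descent needs about $n^3$ samples on a loss which is flat to fourth order at a random start. Related results exist for independent component analysis (Ricci et al., 2025) and for multi-index models with symmetry (Waber et al., 2026). Those lower bounds concern prescribed updates and step sizes, and a different update can do better. In single-index models, smoothing lowers $n^3$ to $n^2$ (Damian et al., 2023). Our bound covers all updates and all step sizes, and symmetry alone produces the exponent. Abbe and Boix-Adserà (2022) derive lower bounds for noisy gradient descent from equivariance under transformations of the input. We share with them the device of averaging over a group orbit.

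Section 4 defines the rules and states the results. Section 5 proves the lower bound. Section 6 shows that N2S attains it, and section 7 treats networks with at most $n/2$ units. The lemmata are collected in the appendix.

## 2 Abbreviations

**PCA / PSA:** principal component / subspace analysis.

**w.o.p.:** with overwhelming probability, i.e. with negligible probability of failure. A quantity is *negligible* if it is $O(n^{-j})$ for every fixed $j$.

## 3 Notation

The $n\times m$ weight matrix $W$ has columns $w_j$ and satisfies $W^TW=I$. Back-projection onto this constraint is written $\Pi(X)=X(X^TX)^{-1/2}$. The samples are independent with law $\mathcal N(0,C)$, where

$$C=I+\gamma vv^T,\qquad\|v\|=1,\qquad n^{-a}\le\gamma\le1 .$$

The overlaps of the units with the principal eigenvector form the vector $u=W^Tv$. A batch is a $b\times n$ matrix $X$ with samples in its rows. We write $s=b\gamma^2$. A prime marks a value after one update.

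The numbers $a>0$ and $0<\varepsilon<1$ are fixed, and $n\to\infty$. The letter $c$ denotes constants which may change from line to line. They depend only on fixed parameters, never on the rule or the current weights. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. Bounds on $L^q$ norms hold for every fixed $q\ge2$. Two small parameters are used in sections 6 and 7:

$$\nu=n^{-\varepsilon/2},\qquad\kappa=\nu^{1/10}.$$

## 4 Fully Symmetric Learning Rules

### 4.1 Definition

A rule starts from a uniformly distributed $W_0$ and computes $W_{t+1}=F_t(W_t,X_t)$ from fresh batches. The measurable maps $F_t$ preserve $W^TW=I$. They may be random, independently of each other, of $W_0$, and of the data. They may also depend on $\gamma$.

The rule is **fully symmetric** if

$$F_t(QWP,\,XQ^T)\ \text{ has the same law as }\ Q\,F_t(W,X)\,P\tag{1}$$

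for every orthogonal $Q$ and every signed permutation matrix $P$. So the rule prefers no input direction, no unit, and no sign of a unit.

With $C$ replaced by $\hat C=X^TX/b$ and with back-projection, the rules N2S, NL, NSE, NSC, and M2S of Möller (2020a,b) all satisfy (1). Any other rule which respects input rotations satisfies (1) if the order and signs of its units are drawn anew for each batch.

### 4.2 Special Cases

The first special case is Möller's rule, with learning rate $\eta$ and $\hat D=\operatorname{dg}\{W^T\hat CW\}$:

$$\text{N2S:}\qquad W'=\Pi\big(W+\eta[\hat CW\hat D-W\hat DW^T\hat CW]\big).\tag{2}$$

The second, TD ("traditional, with dropout"), requires $m\le n/2$ and uses two kinds of steps:

$$\text{T:}\qquad W'=\Pi\big(W+\eta[\hat CW-WW^T\hat CW]\big),\tag{3}$$

$$\text{D:}\qquad W'=WD+W_\perp(I-D^2)^{1/2}.\tag{4}$$

Step T is Oja's subspace rule. In step D, the matrix $D$ is diagonal with independent, identically distributed entries in $[0,1]$. The matrix $W_\perp$ consists of $m$ uniformly random orthonormal columns orthogonal to $W$. Both steps satisfy (1). Their schedule is given in section 7.2.

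### 4.3 Results

**Theorem 1 (all rules).** *Let $m=n$ and $b\gamma^2\le n^{1-\varepsilon}$. For every fully symmetric rule, with probability $1-O(1/n)$,*

$$\max_j\,(w_j^Tv)^2\le n^{-1+\varepsilon}$$

*holds at all times at which at most $n^{3-\varepsilon}/(b\gamma^4)$ samples have been used.*

Until then, no unit is substantially better than a random vector.

**Theorem 2 (N2S).** *Let $m=n$, $b\gamma^2\le n$, and $\eta=b^2\gamma^2n^{-2-\varepsilon/2}$. After $\lceil n^{3+\varepsilon}/s^2\rceil$ updates, hence $O(n^{3+\varepsilon}/(b\gamma^4))$ samples, N2S satisfies $\max_j(w_j^Tv)^2\ge1-2\kappa$ with probability $1-o(1)$.*

**Theorem 3 (TD).** *Let $m\le n/2$ and $b=1$. After $O(n^{1+\varepsilon}/\gamma^2)$ samples, TD satisfies $\max_j(w_j^Tv)^2=1-o(1)$ with probability $1-o(1)$.*

If $b\gamma^2/n\to\infty$, then $\|\hat C-C\|=o(\gamma)$ w.o.p. by **Lemma 1**(c). One fully symmetric update then suffices: take the eigenvectors of $\hat C$, with random order and signs. Table 1 compares the cases.

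**Table 1.** Samples needed by the best rule, up to arbitrarily small powers of $n$.

| Network | Batch size | Samples |
|---|---|---|
| lasting identities, any $m$ | $1$ | $n/\gamma^2$ |
| fully symmetric, $m\le n/2$ | $1$ | $n/\gamma^2$ |
| fully symmetric, $m=n$ | $b\le n^{1-\varepsilon}/\gamma^2$ | $n^3/(b\gamma^4)$ |
| fully symmetric, $m=n$ | $b\gg n/\gamma^2$ | one batch |

## 5 Behavior of Arbitrary Rules in Complete Networks

### 5.1 Introduction

We prove Theorem 1. Put $\delta=\varepsilon/20$ and fix an integer $k\ge(5+4a)/\delta$. We measure progress by

$$z=\sqrt n\,u,\qquad p=p(u)=\frac1n\sum_iz_i^{2k}\ge1 .$$

The aim is to show that every fully symmetric update satisfies

$$\mathbb E\{p(u')\mid u\}\le\big(1+c\,s^2n^{-3+12\delta}\big)\,p(u)+c\qquad\text{if }\max_iz_i^2\le n^\delta.\tag{5}$$

The argument has three parts.

1. By symmetry, the rule does not know which unit holds which overlap, and one batch reveals little about this.
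2. A rotation of size $\sqrt\Delta$ therefore spreads the large overlaps over other units. This lowers $p$ in proportion to $\Delta$.
3. The gain is proportional to $\sqrt\Delta$. Its coefficient is small because the terms of the likelihood below fourth order cancel.

Maximizing over $\Delta$ covers all step sizes at once.

### 5.2 Preparatory Computations

Let $Y=XW$. By (1), we can write $u'=Gu$ in law, where the orthogonal matrix $G=F_t(I,Y)^T$ depends only on $Y$ and on independent randomness. Moreover,

$$Y=Z+\sqrt\gamma\,\zeta u^T,\tag{6}$$

with independent standard Gaussian $Z$ of size $b\times n$ and $\zeta\in\mathbb R^b$.

Again by (1), the left side of (5) is the same for all signed permutations of $u$. We may therefore **draw $u$ uniformly from its orbit under signed permutations**. The value $p$ is constant on this orbit. We write $u=U\xi$, with $U=\operatorname{diag}\{|u_i|\}$ and independent uniform signs $\xi_i$.

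Let $\langle\cdot\rangle$ denote the conditional expectation given $Y$. Conditioning on $G$ as well does not change the law of $u$, so $G$ can be treated as fixed. The estimates below hold for $Y$ outside an event of negligible probability. All functions involved are bounded by powers of $n$, and polynomially many are used. Exceptional events thus contribute negligible additive terms, which we omit until section 5.5.

Let $\chi$ be a function of a bounded number of coordinates of $z$. We say that $\chi$ has *order $d$* if

$$\sum_P\chi(Pw)f(Pw)=0$$

for all $w$ and all polynomials $f$ of degree less than $d$. The sum runs over the signed permutations of these coordinates. For such a function, **Lemma 4** gives

$$|\langle\chi\rangle|\le2\tau^d\langle|\chi|\rangle,\qquad\tau^2=\sqrt s\,n^{-1+3\delta}=o(1).\tag{7}$$

As a first application, take a monomial with even exponents and evaluate it at two tuples of distinct indices. The difference has order 1. By (7), the two conditional expectations agree up to a factor $1+o(1)$. We average over the second tuple, noting that this average is constant on the orbit. This gives

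$$\langle z_i^2\rangle=1+o(1),\qquad\langle z_i^{2k}\rangle=(1+o(1))\,p.\tag{8}$$

Hölder's inequality with weights $z_i^2/n$ gives $\frac1n\sum_iz_i^{2j}\le p^{(j-1)/(k-1)}$ for $1\le j\le k$. Consider $l\ge2$ distinct indices and positive integers with $k_1+\dots+k_l=k$. The same averaging then yields

$$\big\langle z_{j_1}^{2k_1}\cdots z_{j_l}^{2k_l}\big\rangle\le2p^\theta,\qquad\theta=\frac{k-2}{k-1}<1.\tag{9}$$

Finally, **Lemmata 2 and 3** control the signs. For every vector $x$ and $1\le l\le k$,

$$\mathbb E\{(x^T\xi)^{2l}\mid Y,U\}\le c\|x\|^{2l},\qquad\mathbb E\{\xi\xi^T\mid Y,U\}\succeq(1-o(1))I.\tag{10}$$

### 5.3 Loss Terms

Each row and each column of $G$ contains at most one entry with $g_{ij}^2>\frac12$. Permuting the rows and changing their signs does not affect $p(u')$. We can thus assume $g_{ii}\ge0$, and $g_{ij}^2\le\frac12$ for $i\ne j$. Define

$$\sigma_i^2=1-g_{ii}^2,\qquad\Delta=\sum_i\sigma_i^2\le n,\qquad r_i=\sum_{j\ne i}g_{ij}z_j .$$

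Then $z_i'=g_{ii}z_i+r_i$. The binomial formula and Young's inequality give

$$(z_i')^{2k}\le g_{ii}^{2k}z_i^{2k}+2k\,g_{ii}^{2k-1}z_i^{2k-1}r_i+c\,z_i^{2k-2}r_i^2+2r_i^{2k}.$$

We have $g_{ii}^{2k}\le1-\sigma_i^2$ and $0\le1-g_{ii}^{2k-1}\le k\sigma_i^2$. Replacing $g_{ii}^{2k-1}$ by 1 therefore costs at most

$$2k^2\sigma_i^2|z_i|^{2k-1}|r_i|\le\tfrac12\sigma_i^2z_i^{2k}+c\,z_i^{2k-2}r_i^2 .$$

We obtain

$$(z_i')^{2k}-z_i^{2k}\le-\tfrac12\sigma_i^2z_i^{2k}+2k\,z_i^{2k-1}r_i+c\,z_i^{2k-2}r_i^2+2r_i^{2k}.\tag{11}$$

For the third term, (10) and (9) give

$$\langle z_i^{2k-2}r_i^2\rangle\le c\sum_{j\ne i}g_{ij}^2\langle z_i^{2k-2}z_j^2\rangle\le c\,\sigma_i^2p^\theta .$$

For the fourth term, the constant in front of $p$ matters. Put $\beta_j=g_{ij}^2z_j^2$ for $j\ne i$, with sum $\beta$ and maximum $\beta_*$. Given $U$, we split the largest summand off $r_i$. We use $(x+y)^{2k}\le2x^{2k}+cy^{2k}$ and apply (10) to the rest:

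$$\mathbb E\{r_i^{2k}\mid Y,U\}\le2\beta_*^k+c(\beta-\beta_*)^k\le2\sum_j\beta_j^k+c\Big(\beta^k-\sum_j\beta_j^k\Big).$$

The last step follows from $\sum_j\beta_j^k\le\beta_*\beta^{k-1}$. The final bracket contains only monomials of the type (9). Since $\sum_{j\ne i}g_{ij}^{2k}\le2^{1-k}\sigma_i^2$, we get

$$\langle r_i^{2k}\rangle\le\sigma_i^2\,(2^{3-k}p+cp^\theta).$$

We sum (11) over $i$, using (8) and $k\ge100$:

$$n\,\langle p(u')-p\rangle\le\big(-\tfrac13p+cp^\theta\big)\Delta+2k\sum_{i\ne j}g_{ij}\Gamma_{ij},\qquad\Gamma_{ij}=\langle z_i^{2k-1}z_j\rangle.\tag{12}$$

### 5.4 Gain Term

Set $\Gamma_{ii}=0$ and write $G=I-R+A$, with $R$ symmetric and $A$ skew-symmetric. Since $G$ is orthogonal and $g_{ii}\ge0$,

$$R\succeq0,\qquad\|R\|_F\le\operatorname{tr}R\le\Delta,\qquad\|A\|_F^2\le\Delta .$$

**Skew-symmetric part.** We have $\Gamma_{ij}-\Gamma_{ji}=\langle\chi\rangle$ for

$$\chi=z_iz_j\,(z_i^{2k-2}-z_j^{2k-2}).$$

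This function is odd in both variables. The only monomial of degree at most three with this parity is $z_iz_j$. The product $\chi z_iz_j$ changes sign when the variables are exchanged. Hence $\chi$ has order 4.

Since $|\chi|\le z_i^{2k}+z_j^{2k}$, equations (7) and (8) give $|\Gamma_{ij}-\Gamma_{ji}|\le c\tau^4p$. Therefore

$$\sum_{i,j}A_{ij}\Gamma_{ij}\le c\,n\tau^4p\sqrt\Delta.\tag{13}$$

**Symmetric part.** We compare $\Gamma$ with the matrix $\Sigma$ which has entries $\langle z_iz_j\rangle$ for $i\ne j$ and a zero diagonal. By (10) and (8),

$$\Sigma=\big\langle nU\,(\mathbb E\{\xi\xi^T\mid Y,U\}-I)\,U\big\rangle\succeq-o(1)\,I .$$

Since $\sum_lz_l^2=n$, we have for $i\ne j$

$$\Gamma_{ij}-p\Sigma_{ij}=\frac1n\sum_l\langle\chi_l\rangle,\qquad\chi_l=z_iz_j\,(z_i^{2k-2}z_l^2-z_l^{2k}).$$

There are three cases.

- For $l=i$, the function vanishes.
- For $l=j$, it is odd in both variables and has order 2.
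- For all other $l$, it has order 4. Parity again leaves only the monomial $z_iz_j$, and $\chi_lz_iz_j=z_j^2(z_i^{2k}z_l^2-z_i^2z_l^{2k})$ changes sign when $z_i$ and $z_l$ are exchanged.

In each case $|\chi_l|\le2n^\delta(z_i^{2k}+z_j^{2k}+z_l^{2k})$. With (7), (8), and $s\le n^{1-20\delta}$ we find

$$\|\Gamma-p\Sigma\|_F\le c\,p\,n^\delta(n\tau^4+\tau^2)=c\,p\,\big(sn^{-1+7\delta}+\sqrt s\,n^{-1+4\delta}\big)=o(p).$$

It follows that

$$-\operatorname{tr}\{R\Gamma\}=-p\operatorname{tr}\{R\Sigma\}-\operatorname{tr}\{R(\Gamma-p\Sigma)\}\le o(p)\,\Delta.\tag{14}$$

### 5.5 Summary

We insert (13) and (14) into (12) and bound the omitted negligible terms by 1:

$$n\,\langle p(u')-p\rangle\le\big(-\tfrac18p+cp^\theta\big)\Delta+p\,\big(-\tfrac18\Delta+cn\tau^4\sqrt\Delta\big)+1 .$$

The first bracket is bounded above by a constant, because $\theta<1$. The second is at most $cn^2\tau^8$ for every $\Delta$. We divide by $n$ and average over $Y$ and $G$. Since $\Delta\le n$ and $n\tau^8=s^2n^{-3+12\delta}$, this proves (5).

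Now let $T=\lfloor n^{3-\varepsilon}/s^2\rfloor\le n^{3+4a}$. Stop the process when $p$ first exceeds $n^{4+4a}$. Before that time, $z_i^{2k}\le np\le n^{\delta k}$, so (5) applies. At the uniform start, $\mathbb Ep\le c$. The expected value of $p$ for the stopped process at time $T$ is therefore at most

$$\big(1+cs^2n^{-3+12\delta}\big)^T\,c\,(1+T)\le c\,n^{3+4a}.$$

By Markov's inequality, the process is stopped by time $T$ with probability $O(1/n)$. Otherwise $\max_iu_i^2\le n^{-1+\delta}$ holds throughout. This proves Theorem 1. ∎

The repeated eigenvalues of $C$ are not the cause of the bound. The law of finitely many samples is continuous in $C$ with respect to total variation. The theorem thus extends to all sufficiently close covariance matrices, including ones with pairwise different eigenvalues.

## 6 Special Case N2S

### 6.1 Preparatory Computations

We prove Theorem 2. Let

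$$\rho=\max_iu_i^2\ge\frac1n,\qquad h=\eta\gamma^2=\frac{\nu s^2}{n^2},\qquad\lambda=\nu h\rho,\qquad\omega^2=\frac{n\rho}b .$$

Since $s\le n$, both $b^{-1/2}$ and $\gamma\rho$ are at most $\omega$. Also $\eta^2\omega^2/b=\lambda/n$.

Put $S=I+\gamma uu^T$ and $H=Y^TY/b-I$. For square $W$, rule (2) reads $W'=W\,\Pi(I+A)$, with the skew-symmetric matrix

$$A_{ij}=\eta H_{ij}(H_{jj}-H_{ii}).$$

The spectral theorem gives

$$u'=(I-A^2)^{-1/2}(I-A)\,u=u-Au+\tfrac12A^2u+ARAu,\qquad\|R\|\le c\|A\|.\tag{15}$$

From $\operatorname{cov}\{H_{ij},H_{jj}\}=2S_{ij}S_{jj}/b$ we get

$$\mathbb EA_{ij}=h_bu_iu_j(u_j^2-u_i^2),\qquad h_b=(1+2/b)h .$$

For the second moments we claim

$$|\mathbb E\{A_{li}A_{lj}\}|\le c\,\eta^2\omega^2\Big(\gamma^2u_l^2+\frac1b\Big)(\delta_{ij}+|u_iu_j|)\le c\lambda\Big(u_l^2+\frac1n\Big)(\delta_{ij}+|u_iu_j|).\tag{16}$$

We may assume $l\notin\{i,j\}$. The product is a sum of four terms $\pm\eta^2H_{li}H_{lj}H_{\alpha\alpha}H_{\beta\beta}$. We expand each expectation into products of cumulants and use **Lemma 1**(d).

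An index which occurs an odd number of times in a cumulant must occur in an off-diagonal entry of $S$. Up to constants, a cumulant of $r$ factors is therefore bounded by:

- $\omega^r$ if all factors are diagonal;
- $\gamma|u_lu_i|\,\omega^{r-1}$ if its only off-diagonal factor is $H_{li}$, and likewise for $H_{lj}$;
- $b^{-1}(\delta_{ij}+|u_iu_j|)\,\omega^{r-2}$ if it contains both off-diagonal factors.

Multiplying these bounds gives (16).

We sum (16) and apply **Lemma 1**(a). With $e_i$ denoting a coordinate vector,

$$|\mathbb E(A^2u)_i|\le c\lambda\sqrt\rho,\qquad\|(Au)_i\|_q\le c\sqrt{\lambda\rho},\qquad\big\|\,\|Au\|\,\big\|_q+\big\|\,\|Ae_i\|\,\big\|_q\le c\sqrt\lambda .$$

For the last term of (15) we use $\|A\|\le2\eta\|H\|\max_j|H_{jj}|$. By **Lemma 1**(c), $\|H\|$ has $L^q$ norm at most $c(\sqrt{n/b}+n/b)$. By **Lemma 1**(a) with a large exponent, $\max_j|H_{jj}|$ has $L^q$ norm at most $c\omega/\nu$. Hence

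$$\big\|\,\|A\|\,\big\|_q\le c\sqrt\rho\,\big(s/n+\gamma\sqrt{s/n}\big)\le c\sqrt\rho .$$

Coordinate $i$ of $ARAu$ is bounded by $\|Ae_i\|\|R\|\|Au\|$, so its $L^q$ norm is at most $c\lambda\sqrt\rho$. Similarly, $\|(A^2u)_i\|_q\le c\lambda\le c\sqrt{\lambda\rho}$. Altogether,

$$\mathbb E\{u_i'-u_i\}=h_bu_i\Big(u_i^2-\sum_ju_j^4\Big)+O(\lambda\sqrt\rho),\qquad\|u_i'-u_i\|_q\le c\sqrt{\lambda\rho}.\tag{17}$$

### 6.2 Analysis of Special Case N2S

The mean update in (17) also occurs in online independent component analysis. As in Li et al. (2016), we follow ratios of coordinates. Number the units such that $u_1^2$ is initially largest, and put

$$\phi_1=-\log u_1^2,\qquad\phi_i=u_i^2/u_1^2\quad(i\ge2).$$

The initial $u$ is a normalized Gaussian vector. The two largest of $n$ squared standard Gaussians are of order $\log n$, and their difference has a continuous limit law. So with probability $1-o(1)$ we start with $\phi_i\le1-2\kappa$ for all $i\ge2$. We stop when one of these ratios exceeds $1-\kappa$, or at time $T=\lceil n^{3+\varepsilon}/s^2\rceil$. Until then $\rho=u_1^2$.

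By (17), the relative increments $(u_i'-u_i)/u_1$ have $L^q$ norm at most $c\kappa^5\sqrt{h\rho}$. We truncate them at $\kappa^{17/4}\sqrt{h\rho}$. W.o.p. this has no effect, and it changes their moments negligibly. By Taylor expansion, the resulting increments of all $\phi_i$ are at most $\kappa^4\sqrt{h\rho}$ in absolute value. Their conditional means are

$$-2h_b\rho\,\phi_i(1-\phi_i)+O(\nu h\rho)\qquad(i\ge2)$$

and, for $i=1$,

$$-2h_b\sum_{j\ge2}u_j^2(\rho-u_j^2)+O(\nu h\rho)\le-2h\rho\,\kappa(1-\rho)+O(\nu h\rho).$$

We apply **Lemma 5** with $h_t=h\rho$. For $i\ge2$ we use the level $\ell=1-2\kappa$. W.o.p. all ratios stay at or below $1-2\kappa+\kappa^2$, so the process runs until time $T$.

For $i=1$ we use $\ell=\kappa$. Initially $\phi_1\le\log n$, while $\sum_th_t\ge Th/n\ge1/\nu$. Hence $\phi_1\le2\kappa$ at time $T$. This proves Theorem 2. ∎

## 7 Special Case TD

Oja's subspace rule restores the length of $u$ while hardly changing its direction. If we repeatedly replace a random half of the units and restore the length, the overlap gathers in fewer and fewer units. No unit needs to know whether it is one of them. Nested dropout also turns PSA into PCA (Rippel et al., 2014; Bao et al., 2020), but it relies on a fixed order of the units.

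### 7.1 Analysis of a Subspace Phase

Let $\eta=\nu\gamma/n$ and $h=\eta\gamma$, so that $\eta^2n=\nu h$. A *phase* consists of $T_1=\lceil4\log n/(\kappa^2h)\rceil$ steps (3). For a sample $x$, write

$$y=W^Tx,\quad x_\perp=x-Wy,\quad\alpha=y^Tu,\quad\beta=x_\perp^Tv,\quad f=\|u\|^2 .$$

A direct computation gives

$$u'=\big(I+\eta^2\|x_\perp\|^2yy^T\big)^{-1/2}(u+\eta\beta y),\qquad f'-f=\frac{2\eta\alpha\beta+\eta^2\beta^2\|y\|^2-\eta^2\alpha^2\|x_\perp\|^2}{1+\eta^2\|x_\perp\|^2\|y\|^2}.\tag{18}$$

Here $\mathbb E\alpha\beta=\gamma f(1-f)$, $\mathbb E\alpha^2\le2f$, and $\mathbb E\beta^2\le2$. The $L^q$ norms of $\|y\|^2$ and $\|x_\perp\|^2$ are $O(m)$ and $O(n)$.

**Length.** Suppose the phase starts at $f_0\ge\kappa m/n$, and stop it if $f<f_0/2$. By (18), the relative increment $(f'-f)/f$ has $L^q$ norm at most $c\sqrt{\nu h/\kappa}=c\kappa^{9/2}\sqrt h$. Its mean is

$$2h(1-f)+O\big(\eta^2m/f+\eta^2n+\eta^3nm/\sqrt f\big)=2h(1-f)+O(\kappa^9h).$$

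We truncate as in section 6.2 and apply **Lemma 5** to $\phi=-\log f$, with $h_t=h$ and $\ell=\kappa^2$. Initially $\phi\le2\log n$. W.o.p. the phase is not stopped and ends with

$$1-f\le2\kappa^2.\tag{19}$$

**Direction.** Suppose now that $f_0\ge\kappa$, and let $\hat u=u/\|u\|$. From (18),

$$\|u'-u\|\le\eta|\beta|\|y\|+\eta^2|\alpha|\|y\|\|x_\perp\|^2 .$$

Before stopping, we thus have $\mathbb E\|\hat u'-\hat u\|^2\le4\,\mathbb E\|u'-u\|^2/f\le c\kappa^9h$.

The law of $u'$ is invariant under the orthogonal maps of $\mathbb R^m$ which fix $u$. Therefore

$$\mathbb E\hat u'=\big(1-\tfrac12\mathbb E\|\hat u'-\hat u\|^2\big)\,\hat u .$$

During the stopped phase, the expected scalar product of $\hat u$ with its initial value $\hat u_0$ falls by at most $c\kappa^9hT_1\le c\kappa^7\log n$. By Markov's inequality and (19), the phase ends with

$$\|u-\hat u_0\|\le2\kappa\tag{20}$$

except with probability $O(\kappa^4)$.

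### 7.2 Analysis of the Dropout Rounds

Put $\mu=(\log n)^{1/4}$ and $L=\max\{0,\lfloor\log_2(m/\mu)\rfloor\}$. A *round* is one step (4) followed by one phase. Rule TD consists of:

1. an initial phase;
2. $L$ rounds in which the entries of $D$ are 0 or 1 with equal probability;
3. a final round with entries $\kappa^{t_j/4}$, where the $t_j$ are uniform on $[0,1]$.

This takes $O(T_1\log n)=O(n^{1+\varepsilon}/\gamma^2)$ samples. The failure probabilities of the phases add up to $o(1)$.

At the uniform start, $f_0\ge\kappa m/n$ with probability $1-o(1)$. The vector $u^{(0)}$ after the initial phase then satisfies (19). By symmetry, its direction $g^{(0)}$ is uniform on the unit sphere.

Let $u^{(l)}$ be the overlap vector after round $l$, and let $c_l$ be the length of the overlap vector just after step (4) of that round. By (19), $\|W_\perp^Tv\|\le\sqrt2\kappa$. If $c_l^2\ge\kappa$, then (20) gives

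$$c_lu^{(l)}=D_lu^{(l-1)}+O(\kappa).\tag{21}$$

**Ideal process.** For $l\le L$, let $g^{(l)}=\sqrt2D_lg^{(l-1)}$. Then $\|g^{(l)}\|^2$ is a martingale with mean 1 and final variance

$$(2^L-1)\,\mathbb E\sum_j\big(g_j^{(0)}\big)^4=\frac{3(2^L-1)}{m+2}\le\frac3\mu .$$

By Doob's inequality, it stays in $[\frac12,2]$ with probability $1-o(1)$.

**Errors.** Put $\pi_l=2^{l/2}c_1\cdots c_l$ and $d^{(l)}=\pi_lu^{(l)}-g^{(l)}$. Define remainders by

$$d^{(l)}=\sqrt2D_ld^{(l-1)}+r^{(l)},\qquad d^{(0)}=r^{(0)} .$$

By (19) and (21), there is a constant $c_*$ such that $\|r^{(l)}\|\le c_*\kappa$ for $l=0$, and for each later $l$ with $\pi_{l-1}\le2$ and $c_l^2\ge\kappa$.

Let $\tilde d^{(l)}$ obey the same recursion, with every remainder of norm above $c_*\kappa$ replaced by zero. The matrix $D_l$ is independent of the past, and $\mathbb E\|\sqrt2D_lx\|^2=\|x\|^2$. So the $L^2$ norm of $\|\tilde d^{(l)}\|$ is at most $(l+1)c_*\kappa$. With probability $1-o(1)$, all $\|\tilde d^{(l)}\|$ are therefore at most $\sqrt\kappa$.

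On these events we have $d^{(l)}=\tilde d^{(l)}$ by induction. Indeed, equality at $l-1$ gives $\pi_{l-1}\le\sqrt2+o(1)$ and

$$c_l\ge\frac{\|g^{(l)}\|-\sqrt{2\kappa}}{\sqrt2\,\pi_{l-1}}-O(\kappa)\ge\frac14 ,$$

so $r^{(l)}$ is not replaced. Thus $u^{(L)}$ has the direction of $g^{(L)}$, up to an error $O(\sqrt\kappa)$.

**Final round.** The expected number of pairs of non-zero entries in $g^{(L)}$ is at most $(m2^{-L})^2\le4\mu^2$. Given $g^{(L)}$, the logarithm of the absolute ratio of two such entries in $Dg^{(L)}$ has a density bounded by $c/\log n$. With probability $1-O(\mu^3/\log n)$, any two non-zero entries therefore differ in magnitude by a factor of at least $e^\mu$. The largest one then carries a fraction $1-o(1)$ of the squared length.

This length is at least $\kappa^{1/4}/2$. It dominates the errors $O(\sqrt\kappa)$ and ensures $f_0\ge\kappa$ for the last phase. By (20), that phase ends with $\max_ju_j^2=1-o(1)$. This proves Theorem 3. ∎

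## 8 Unresolved Issues

### 8.1 Major Issues

The range $n/2<m<n$ is open. Step (4) lacks room there, while the proof of Theorem 1 needs $\|u\|=1$. Theorem 1 does apply, with $m$ in place of $n$, to rules which only rotate a uniformly oriented $W$ inside a fixed subspace containing $v$. In that case the remaining input components are independent noise.

We assume that an orthonormal $W$ is all that is kept between batches. Running eigenvalue estimates or unequal vector lengths could act as identities, and Theorem 1 does not cover rules which keep them.

### 8.2 Minor Issues

We have not determined whether the factors $n^{\pm\varepsilon}$ can be replaced by logarithms, nor the shape of the transition near $b=n/\gamma^2$. The upper bounds are proved for one raised eigenvalue, and their learning rates use $\gamma$.

## 9 Conclusion

In a complete network, full symmetry raises the number of samples from $N_0=n/\gamma^2$ to about $nN_0^2/b$. Temporary identities help only in proportion to their lifetime $b$, and a factor of about $n$ remains until they last for essentially the whole learning process. No choice of objective function changes this, and N2S already has the best possible exponents. A network with at most half as many units as input dimensions can avoid the loss by discarding units at random.

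## A Lemmata

### A.1 Known Results

**Lemma 1.**

(a) *A polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$* (Janson, 1997).

(b) *Let $g$ have density $e^{-V}$ with $\nabla^2V\succeq I/\alpha$, and let $f$ be $L$-Lipschitz with $\mathbb Ef(g)=0$. Then $\mathbb Ee^{f(g)}\le e^{\alpha L^2/2}$ and $\mathbb Ef(g)^2\le\alpha L^2$* (Bakry et al., 2014).

(c) *A standard Gaussian $b\times n$ matrix $Z$ satisfies $\mathbb E\|ZR\|\le\|R\|_F+\sqrt b\,\|R\|$ for every fixed $R$* (Halko et al., 2011). *With probability at least $1-2e^{-t}$, it satisfies $\|Z^TZ-bI\|\le c(\sqrt{b(n+t)}+n+t)$* (Vershynin, 2018).

(d) *Let $Y$ have $b$ independent rows with law $\mathcal N(0,S)$. A joint cumulant of $r$ entries of $Y^TY/b$ is $b^{1-r}$ times a sum, over certain pairings of the $2r$ indices, of the corresponding products of $r$ entries of $S$* (Wick's formula; Janson, 1997).

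### A.2 Random Signs

**Lemma 2.** *Let $0\preceq M\preceq\frac23I$, and let the sign vector $\xi$ have probabilities proportional to $\exp(\frac12\xi^TM\xi)$. Then*

$$\mathbb Ee^{x^T\xi}\le e^{3\|x\|^2/2},\qquad\mathbb E\xi\xi^T\succeq\big(1-3\max_iM_{ii}\big)I .$$

*Proof.* We use a Gaussian decoupling, as in Bauerschmidt and Bodineau (2019). Give $(\xi,g)$ the joint weight $\exp(-\frac12\|g\|^2+\xi^TM^{1/2}g)$. Then $\xi$ has the stated law.

The density of $g$ is even, and the Hessian of its negative logarithm is at least $I-M\succeq I/3$. Given $g$, the signs are independent with means $t_i=\tanh((M^{1/2}g)_i)$.

The function $x^Tt$ is odd in $g$, with squared Lipschitz constant at most $\frac23\|x\|^2$. Hoeffding's lemma and **Lemma 1**(b) give

$$\mathbb Ee^{x^T\xi}\le e^{\|x\|^2/2}\,\mathbb Ee^{x^Tt}\le e^{3\|x\|^2/2}.$$

Finally, $\mathbb E\xi\xi^T\succeq\operatorname{diag}\{1-\mathbb Et_i^2\}$, and $\mathbb Et_i^2\le3M_{ii}$ by **Lemma 1**(b). ∎

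### A.3 Information Contained in One Batch

The next two lemmata use the setting of section 5.2. The vector $u=U\xi$ is uniform on an orbit of unit vectors with $\max_iu_i^2\le\rho:=n^{-1+\delta}$. The matrix $Y$ is given by (6), and $s\le n^{1-20\delta}$. Let $J$ be an index set of bounded size, possibly empty. A bar indicates that the coordinates in $J$ have been deleted.

**Lemma 3.** *W.o.p. the following hold.*

(a) *$\gamma\|\bar U\bar Y^T\bar Y\bar U\|_F\le2\sqrt b\,n^\delta$.*

(b) *The law of $\bar\xi$ given $(\bar Y,\bar U)$ has the form in Lemma 2, with $\max_iM_{ii}=o(1)$.*

*Proof.* Let $K=\gamma(Y^TY-bI)$. Given $u$, the entry $K_{ij}$ has variance at most $8s$. Its mean is $su_iu_j$, of absolute value at most $s\rho\le\sqrt s$. By **Lemma 1**(a), $\max_{ij}|K_{ij}|\le\sqrt s\,n^\delta$ w.o.p. Hence

$$\gamma\|UY^TYU\|_F\le\max_{ij}|K_{ij}|+\gamma b\sqrt\rho\le2\sqrt b\,n^\delta ,$$

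and (a) follows by passing to a submatrix.

Next we find a matrix $N$ with the same off-diagonal entries as $UKU$ such that, w.o.p.,

$$0\preceq N\preceq(\gamma+o(1))I,\qquad\max_iN_{ii}=o(1).$$

*Case $\gamma\le n^{-3\delta}$.* **Lemma 1**(c) gives $\|UKU\|\le c\rho(s+\sqrt{sn}+\gamma n)=o(1)$. We take $N=UKU+\|UKU\|I$.

*Case $\gamma>n^{-3\delta}$.* Here $b\rho\le n^{-13\delta}$, and we take $N=\gamma UY^TYU$. Its diagonal entries are at most $\rho(\sqrt s\,n^\delta+b)=o(1)$. Given $u$, the matrix $YU$ has the law of $ZR$ with $R=(I+\gamma uu^T)^{1/2}U$. We have $\|R\|_F^2\le1+\rho$ and $\|R\|^2\le2\rho$. So **Lemma 1**(b,c) gives $\|YU\|\le1+o(1)$ w.o.p.

As a function of $\bar\xi$, the Gaussian likelihood of $\bar Y$ is proportional to

$$\exp\big(\tfrac12\alpha\gamma\|\bar Y\bar U\bar\xi\|^2\big),\qquad\alpha=\frac1{1+\gamma\|\bar u\|^2}=\frac{1+o(1)}{1+\gamma}.$$

Diagonal entries of a quadratic form in signs contribute only a constant. We can thus take $M=\alpha\bar N$, whose norm is at most $\frac12+o(1)$. ∎

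**Lemma 4.** *Let $\chi$ be a function of $z_J$ of order $d\ge1$, bounded on the orbit by a fixed power of $n$. Let $\tau^2=\sqrt s\,n^{-1+3\delta}$. Then w.o.p. $|\langle\chi\rangle|\le2\tau^d\langle|\chi|\rangle$, up to a negligible additive term.*

*Proof.* We combine the cavity method (Mézard et al., 1987) with the overlap formula for Hermite components of a likelihood ratio (see Kunisky et al., 2019).

Condition on a value of $(\bar Y,\bar U)$ for which **Lemma 3** holds. Then $w=u_J$ is uniform on an orbit of the signed permutations of $J$, and it is independent of $\zeta$.

*Step 1: two independent copies of $\zeta$.* By Gaussian conditioning, the conditional law of $\zeta$ is that of $R\psi$, where

$$R=\begin{pmatrix}\alpha\sqrt\gamma\,\bar Y\bar U&\sqrt\alpha\,I_b\end{pmatrix},\qquad\psi=\begin{pmatrix}\bar\xi\\ g_0\end{pmatrix}.$$

Here $\alpha$ is as above and $g_0$ is an independent standard Gaussian vector. By **Lemma 2**, $\mathbb Ee^{x^T\psi}\le e^{3\|x\|^2/2}$. By **Lemma 3**(a), the matrix $B=R^TR$ satisfies

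$$\|B\|_F=\|RR^T\|_F\le3\sqrt b\,n^\delta .$$

Let $\tilde\zeta=R\tilde\psi$ be an independent copy, and let $g$ be standard Gaussian. For $|t|\le1/(4\|B\|_F)$,

$$\mathbb Ee^{t\zeta^T\tilde\zeta}\le\mathbb Ee^{\frac32t^2\|B\tilde\psi\|^2}=\mathbb Ee^{\sqrt3\,t\,g^TB\tilde\psi}\le\mathbb Ee^{\frac92t^2\|Bg\|^2}\le\big(1-9t^2\|B\|_F^2\big)^{-1/2}\le2 .$$

Therefore, for all $j\ge1$,

$$\mathbb E|\zeta^T\tilde\zeta|^j\le4\,j!\,(12\sqrt b\,n^\delta)^j .$$

*Step 2: expansion of the likelihood.* Given $w$, the deleted columns $Y_J$ have the following density relative to the standard Gaussian measure:

$$\Lambda_w=\mathbb E_\zeta\exp\big(\sqrt\gamma\,\zeta^TY_Jw-\tfrac12\gamma\|\zeta\|^2\|w\|^2\big)=1+\sum_{j\ge1}\Lambda_w^{(j)} .$$

Here $\Lambda_w^{(j)}$ is the Hermite component of degree $j$ in $Y_J$. By the generating function of the Hermite polynomials, it is also a homogeneous polynomial of degree $j$ in $w$. Its squared norm under the standard Gaussian measure is

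$$\|\Lambda_w^{(j)}\|_2^2=\frac{(\gamma\|w\|^2)^j}{j!}\,\mathbb E(\zeta^T\tilde\zeta)^j\le4\,(c\,n^{-\delta}\tau^2)^j,$$

where we used $\|w\|^2\le|J|\rho$ and step 1.

By **Lemma 1**(a), the event $|\Lambda_w^{(j)}|>\tau^j$ has Gaussian measure at most $2^q(cqn^{-\delta})^{jq/2}$. We sum over $j\ge1$ and over the boundedly many $w$. Since $q$ is arbitrary, the union of these events has negligible Gaussian measure.

The true density of $Y_J$ is the average of the $\Lambda_w$, and its $L^2$ norm is at most 2. By the Cauchy–Schwarz inequality, the union is also negligible under the true law. So w.o.p. $|\Lambda_w^{(j)}|\le\tau^j$ for all $j$ and $w$.

*Step 3: cancellation.* Given $(Y,\bar U)$, the probability of $w$ is proportional to $\Lambda_w=1+O(\tau)$. Write $\chi_w=\chi(\sqrt n\,w)$. Since $\chi$ has order $d$, the components of degree below $d$ vanish in the sum over the orbit. Hence

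$$\Big|\sum_w\chi_w\Lambda_w\Big|\le\frac{\tau^d}{1-\tau}\sum_w|\chi_w|\le2\tau^d\sum_w|\chi_w|\Lambda_w .$$

This is the claim for the conditional expectation given $(Y,\bar U)$. It remains to average over $\bar U$. By Markov's inequality, w.o.p. the exceptional events have negligible conditional probability given $Y$. As $\chi$ is polynomially bounded, their contribution is negligible. ∎

### A.4 Processes with Drift

**Lemma 5.** *Let $\phi_t$ and $h_t\in(0,1]$ be adapted processes, let $\ell$ be a number, and let $\vartheta$ be a stopping time bounded by a fixed power of $n$. Suppose that for $t<\vartheta$, conditionally on the past, the increment $\phi_{t+1}-\phi_t$ agrees w.o.p. with a variable $d_t$ satisfying*

$$|d_t|\le\kappa^4\sqrt{h_t},\qquad\bar d_t:=\mathbb E\{d_t\mid\text{past}\}\le h_t\big(\kappa^4-\kappa^2\,\mathbf 1[\phi_t>\ell]\big).$$

*Then w.o.p., for all $t\le\vartheta$,*

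$$\phi_t\le\max\Big\{\ell,\ \phi_0-\tfrac12\kappa^2\sum_{j<t}h_j\Big\}+\kappa^2 .$$

*Proof.* By Hoeffding's lemma, $\exp\sum_j[\kappa^{-4}(d_j-\bar d_j)-h_j/2]$ is a supermartingale from any starting time. Markov's inequality and a union bound show that, w.o.p., on every time interval before $\vartheta$,

$$\sum_j(d_j-\bar d_j)\le\kappa^4\Big(\log^2n+\tfrac12\sum_jh_j\Big).$$

Suppose $\phi_t>\ell$. Let $t_0$ be the earliest time such that $\phi>\ell$ throughout $[t_0,t]$. For large $n$,

$$\phi_t\le\phi_{t_0}-\tfrac12\kappa^2\sum_{t_0\le j<t}h_j+\kappa^4\log^2n .$$

Either $t_0=0$ or $\phi_{t_0}\le\ell+\kappa^4$. Both cases give the claim. ∎
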